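\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed,hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\st}{\mathfrak{s}}
\newcommand{\ind}{\mathbf{1}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Algorithm}[Theorem]{Algorithm}

\title{Fast classification rates without representative samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier is trained on a distribution $P$ and tested on an unknown distribution $Q$, where $dQ/dP$ varies by a factor of at most $\Gamma$. Once $\Gamma>1$, no ordinary learner can guarantee to match the classifier of a given class that is best for $Q$. We show that a learner allowed to abstain at cost $\frac12-p$ can do so, for every VC class and with no further assumption, if and only if $\Gamma\le\gamma=\sqrt{(1+2p)/(1-2p)}$.

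Below this threshold the excess risk is $O(\frac dn\log\frac nd)$, for all $Q$ at once. It is attained by a small committee that abstains unless it is unanimous, and committees of $K$ members tolerate exactly the bias $\min\{K(\frac12+p),\gamma\}$. The fast rate of Bousquet and Zhivotovskiy is the case $\Gamma=1$, $K=2$. We then find the minimax rate across the transition, up to logarithms. At $\Gamma=\gamma$ it is $1/n$ if the star number of the class is finite, and $n^{-2/3}$ otherwise. Finally, when the bias depends on the instance alone, the threshold disappears if and only if the combinatorial diameter is finite.
\end{abstract}

\section{Introduction}

Let $\F$ be a class of $\{0,1\}$-valued functions of VC dimension $d\ge1$. In Chow's model \cite{Chow}, a classifier $g$ may also output $*$, at the price $c=\frac12-p$ with $p\in(0,\frac12)$. Its risk and excess risk under a distribution $Q$ of $(X,Y)$ are
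\[
R^p_Q(g)=Q(g(X)=1-Y)+c\,Q(g(X)=*),\qquad \Ex_Q(g)=R^p_Q(g)-\inf_{f\in\F}R_Q(f),
\]
where $R_Q(f)=Q(f(X)\ne Y)$. Bousquet and Zhivotovskiy \cite{BZ} proved that $n$ examples from $Q$ suffice to obtain, with probability at least $1-\delta$,
\begin{equation}\label{eq:bz}
\Ex_Q(\widehat g)\lesssim\frac{d\log\frac nd+\log\frac1\delta}{np}.
\end{equation}
Their classifier abstains where two members of $\F$ disagree. A small discount on abstention thus cancels the random error of the sample, which has order $n^{-1/2}$. We ask whether it can also cancel a \emph{systematic} error, which does not decay with $n$.

To make this precise, let the sample come from $P$, and let the test distribution be any member of
\[
\B_\Gamma(P)=\Big\{Q:\ a\le \frac{dQ}{dP}\le\Gamma a\ \text{ for some } a>0\Big\}.
\]
This happens when each example of the population $Q$ is recorded with an unknown probability in an interval $[\pi,\Gamma\pi]$ \cite{AL}. The probability may depend on both the instance and the label. The learner sees nothing from $Q$, and the best member of $\F$ changes with $Q$. We study the minimax excess risk
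\[
\M_n(\F,\Gamma)=\inf_{\widehat g}\ \sup_P\ \sup_{Q\in\B_\Gamma(P)}\E\,\Ex_Q(\widehat g),
\]
where $\widehat g$ ranges over possibly randomized learners that receive $n$ independent examples from $P$.

\subsection{Estimation Rates under Sampling Bias}

\paragraph{Known results.}
By a change of measure, empirical risk minimization (ERM) satisfies $\E R_Q(\widehat f)\le\Gamma\inf_\F R_Q+O(\Gamma\sqrt{d/n})$. This gives consistency in the realizable case. In the agnostic case no $\{0,1\}$-valued learner is consistent. To see this, take one instance whose label is a fair coin under $P$. Either label can have probability $\Gamma/(1+\Gamma)$ under $Q$, so an excess risk of $\frac{\Gamma-1}{2(\Gamma+1)}$ is unavoidable. Work on this model therefore aims at the best worst-case risk or regret \cite{SLW,KZ,AZ}. The existing results on abstention under shift \cite{GKKM,KK,GSSV} use unlabeled test data and do not give a vanishing agnostic excess risk. We know of no such guarantee for general VC classes at any $\Gamma>1$.

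\paragraph{Our results.}
Everything is governed by the number
\[
\gamma=\sqrt{\frac{1-c}{c}}=\sqrt{\frac{1+2p}{1-2p}}.
\]
For every VC class, $\M_n(\F,\Gamma)\to0$ exactly when $\Gamma\le\gamma$. For example, if an abstention costs one fifth of an error, then any bias below a factor of two leaves the fast rate intact. Table~\ref{tab} gives the rates.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
 & $1\le\Gamma<\gamma$ & $\Gamma=\gamma$ & $\Gamma>\gamma$\\ \hline
Finite star number & $\tilde O(1/n)$ & $\tilde\Theta(1/n)$ & $\Theta(1)$\\ \hline
Infinite star number & $\tilde\Theta(1/n)$ & $\tilde\Theta(n^{-2/3})$ & $\Theta(1)$\\ \hline
\end{tabular}
\caption{The order of $\M_n(\F,\Gamma)$ for a fixed VC class and fixed $p,\Gamma$. A tilde hides logarithms. The upper bound for $\Gamma=1$ is \eqref{eq:bz}.}
\label{tab}
\end{table}

\subsection{Our Approach}

\begin{enumerate}
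\item \textbf{One instance suggests the threshold.} If the odds of the likelier label are $o\ge1$ under $P$, they lie in $[o/\Gamma,o\Gamma]$ under $Q$. Predicting this label is safe when $o\ge\Gamma$, and abstaining is safe when $o\Gamma\le\gamma^2$. The two cases cover every $o$ exactly when $\Gamma\le\gamma$. On a general domain, however, the odds cannot be estimated at any uniform rate.
\item \textbf{A deterministic inequality.} On any sample there is a small committee whose gains over each $f\in\F$ are at least $\gamma$ times its losses to $f$. It minimizes an explicit harmonic potential. No reweighting by a factor of at most $\gamma$ can reverse such a comparison.
\item \textbf{Sampling error is a small bias.} Up to an additive $\tilde O(d/(n\lambda))$, empirical and true probabilities differ by a factor $1\pm\lambda$. The tolerance left unused by $\Gamma$ absorbs this factor and yields the fast rate.
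\item \textbf{Second order slack.} At $\Gamma=\gamma$ no tolerance is left. A random committee still gains an amount quadratic in the local level of disagreement. Balancing this gain against the sampling error gives the exponent $2/3$.
\end{enumerate}

\subsection{Structure of the Paper}
Section~\ref{sec:fast} states the fast rate and the exact tolerance of committees. Section~\ref{sec:trans} describes the transition and treats covariate shift. The proofs are in Sections~\ref{sec:proof} and~\ref{sec:rest}, and Section~\ref{sec:related} discusses earlier work.

\subsection{Basic Notation and Setup}
We write $\log x$ for $\max\{\ln x,1\}$, and $P_n$ for the empirical measure. The symbol $\lesssim$ hides an absolute constant unless we say otherwise. We make the usual measurability assumptions. Set $t=\gamma+1/\gamma$. Then
\begin{equation}\label{eq:ids}
c=\frac1{\gamma t},\qquad 1-c=\frac\gamma t,\qquad 2<t<\gamma+1,\qquad \gamma\ge1+2p.
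\end{equation}
The loss $\ell_g(x,y)$ equals $c$ if $g(x)=*$, and $\ind[g(x)\ne y]$ otherwise. For $f\in\F$ define the functions
\[
U=(\ell_g-\ell_f)_+,\qquad V=(\ell_f-\ell_g)_+,\qquad \rho_\Gamma(g,f)=\Gamma U-V.
\]
If $Q\in\B_\Gamma(P)$, the number $a$ in the definition is at most one, and for all $g$ and $f$,
\begin{equation}\label{eq:transfer}
R^p_Q(g)-R_Q(f)=QU-QV\le a\,P\rho_\Gamma(g,f).
\end{equation}
A \emph{committee} is a finite list of members of $\F$, with repetitions allowed. Its \emph{unanimity classifier} outputs their common value where they all agree, and $*$ elsewhere. Swapping the two labels on a fixed set of instances does not change the problem, so we may assume that any one chosen member of $\F$ is identically zero.

\section{Fast Rates from a Biased Sample}\label{sec:fast}

For an integer $K\ge2$ put
\[
\Gamma_K=\min\Big\{K\Big(\frac12+p\Big),\ \gamma\Big\},\qquad \varepsilon_K=\frac{Kd\log\frac nd+\log\frac1\delta}{n}.
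\]

\begin{Theorem}\label{thm:fast}
Let $p\in(0,\frac12)$ and $K\ge2$. Algorithm~\ref{alg:committee} returns the unanimity classifier $\widehat g$ of a committee of at most $K$ members. For every $P$ and $\delta\in(0,1)$, with probability at least $1-\delta$, the bound
\[
\Ex_Q(\widehat g)\lesssim\Gamma\min\Big\{\frac{\varepsilon_K}{1-\Gamma/\Gamma_K},\ \sqrt{\varepsilon_K}\Big\}
\]
holds simultaneously for all $1\le\Gamma\le\Gamma_K$ and all $Q\in\B_\Gamma(P)$.
\end{Theorem}

In particular, $Q$ may be chosen after $\widehat g$ is revealed. For $K=2$ and $\Gamma=1$ we have $1-\Gamma/\Gamma_K\ge p$, which gives \eqref{eq:bz}. Both terms in the definition of $\Gamma_K$ are necessary.

\begin{Theorem}\label{thm:sharp}
Let $p\in(0,\frac12)$.
\begin{enumerate}
\item[(a)] If $\Gamma>\gamma$, then for every class with at least two members and every $n$,
\[
\M_n(\F,\Gamma)\ge\frac{\xi^2}{2\Gamma(\xi+p)},\qquad\text{where }\ \xi=\frac{\Gamma-\gamma}{t(1+\gamma)}.
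\]
\item[(b)] Let $K\ge2$ and $\Gamma>K(\frac12+p)$. There is a finite class of VC dimension one for which the minimax excess risk, over learners that return unanimity classifiers of at most $K$ members, is bounded below by a positive constant independent of $n$.
\end{enumerate}
\end{Theorem}

Thus the pairs used in \cite{BZ} tolerate exactly the bias $1+2p$, which is always less than $\gamma$. The smallest committee size that reaches $\gamma$ for all classes is $\lceil t\rceil=\lceil2/\sqrt{1-4p^2}\,\rceil$. It equals three for all $p\le\sqrt5/6$.

\subsection{An Algorithm that Elects a Committee}
The ideal committee would have $t$ members, but $t$ need not be an integer. We realize its fractional part by a \emph{reserve} member. The reserve has the same veto as the others, but enters the objective differently.

\begin{framed}
\begin{Algorithm}\label{alg:committee}
Set $\sigma=\min\{K,t\}$, $k=\lfloor\sigma\rfloor$ and $\beta=\sigma-k$. Define $\phi(0)=0$ and
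\[
\phi(j)-\phi(j-1)=\begin{cases}\sigma,&j=1,\\ k/j,&2\le j\le k-1,\\ \gamma\sigma,&j=k.\end{cases}
\]
\begin{itemize}
\item Consider the committees with $k$ regular members $f_1,\dots,f_k$. If $\beta>0$, a committee may also have one reserve $f_0$.
\item On an example where exactly $j$ regular members are wrong, charge the committee
\[
\Phi=\phi(j)+\ind[j=0,\ f_0\text{ is wrong}]-\gamma\,\ind[j=k,\ f_0\text{ is right}].
\]
Both indicators vanish if there is no reserve.
\item Choose a committee that minimizes $P_n\Phi$. Output the unanimity classifier of all its members, including the reserve.
\end{itemize}
\end{Algorithm}
\end{framed}

The minimum exists because $\F$ has finitely many patterns on the sample. The algorithm does not need $\Gamma$, $d$ or $\delta$. For $K=2$ it is ERM over pairs for Chow's loss, with the cost $c=1/(1+\gamma^2)$ raised to $1/(1+\gamma)$.

\section{The Transition at the Critical Bias}\label{sec:trans}

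\subsection{Minimax Rates}\label{sec:minimax}
Fix $p_0<\frac12$ and let $p\le p_0$. The constants in this subsection and in its proofs depend only on $p_0$. Define
\[
\psi(\tau)=\frac{\tau}{(\gamma-\Gamma)_++(p\tau)^{1/3}}+\frac{(\Gamma-\gamma)_+^2}{p}.
\]
Let $\F_d$ be the class of functions on an infinite domain that take the value one at most $d$ times.

\begin{Theorem}\label{thm:window}
Let $1\le\Gamma\le\gamma+p$, $n\ge d/p^2$ and $L=\log\frac nd$. For every class $\F$ of VC dimension $d$,
\[
\M_n(\F,\Gamma)\lesssim\psi\Big(\frac{dL}n\Big),\qquad\text{while}\qquad \M_n(\F_d,\Gamma)\gtrsim\psi\Big(\frac d{nL}\Big).
\]
\end{Theorem}

Up to logarithms, the transition takes place in a window of width $(pd/n)^{1/3}$ around $\gamma$. Below, inside and above this window, the rate is respectively
\[
\frac d{n(\gamma-\Gamma)},\qquad \frac1{p^{1/3}}\Big(\frac dn\Big)^{2/3},\qquad\frac{(\Gamma-\gamma)^2}p.
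\]

The critical rate can be identified for each class. The \emph{star number} $\st$ of $\F$ \cite{HY} is the supremum of the integers $s$ for which there are $x_1,\dots,x_s$ and $f_0,\dots,f_s\in\F$ such that, among these points, $f_i$ differs from $f_0$ exactly at $x_i$. It is finite for thresholds on the line and infinite for intervals.

\begin{Theorem}\label{thm:star}
Let $\F$ have VC dimension $d\ge1$, and let $n\ge d/p^2$.
\begin{enumerate}
\item[(a)] If $\st<\infty$, then $\displaystyle\frac1{np\log n}\lesssim\M_n(\F,\gamma)\lesssim\frac{\st\,d\log^2n}{np}$.
\item[(b)] If $\st=\infty$, then $\displaystyle\frac1{p^{1/3}}\Big(\frac1{n\log n}\Big)^{2/3}\lesssim\M_n(\F,\gamma)\lesssim\frac1{p^{1/3}}\Big(\frac{d\log n}n\Big)^{2/3}$.
\item[(c)] In both cases, for every learner there are $P$ and $Q\in\B_\gamma(P)$ such that $\Ex_Q(\widehat g)\gtrsim n^{-1/2}$ with probability at least $\frac14$.
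\end{enumerate}
\end{Theorem}

Part (c) shows that the square root in Theorem~\ref{thm:fast} is needed at $\Gamma=\gamma$. It is compatible with (a) and (b) because the excess risk can be negative. All the upper bounds above are achieved by one procedure.

\begin{framed}
\begin{Algorithm}\label{alg:game}
Set $m=\lfloor2t\rfloor\ge4$, and take $\alpha$ from Lemma~\ref{lem:dev} with this $m$ and $\delta=d/n$.
\begin{itemize}
\item Let $\F_n\subseteq\F$ contain one function for each pattern of $\F$ on the sample.
\item For each committee of $m$ members of $\F_n$, form its unanimity classifier and its \emph{lenient} classifier. The latter follows the majority where at most one member dissents, and abstains elsewhere.
\item Find a distribution $\widehat\nu$ on these classifiers that minimizes $\max_{f\in\F_n}\E_{g\sim\widehat\nu}H(g,f)$, where
\[
H(g,f)=P_n\rho_\Gamma(g,f)+2\Gamma\alpha\sqrt{P_n|\ell_g-\ell_f|}.
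\]
\item Output $\widehat g\sim\widehat\nu$.
\end{itemize}
\end{Algorithm}
\end{framed}

\subsection{Covariate Shift and the Combinatorial Diameter}
We call $Q$ a \emph{covariate shift} of $P$ if $dQ/dP$ depends only on $x$. Whether this restriction helps is decided by the combinatorial diameter $D=\sup_{f,f'\in\F}|\{x:f(x)\ne f'(x)\}|$ of \cite{BU}, which also governs the rates without abstention in \cite{BZ}.

\begin{Theorem}\label{thm:cov}
Let $p\in(0,\frac12)$.
\begin{enumerate}
\item[(a)] If $D=\infty$, the bound of Theorem~\ref{thm:sharp}(a) remains true when only covariate shifts and deterministic labels are allowed.
\item[(b)] If $D<\infty$, then for each $\delta\in(0,1)$ there is a learner such that, with probability at least $1-\delta$, for all $\Gamma\ge1$ and all covariate shifts $Q\in\B_\Gamma(P)$,
\[
\Ex_Q(\widehat g)\le\frac{4\Gamma D\ln(4n/\delta)}{np}.
\]
\end{enumerate}
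\end{Theorem}

\section{Proof of Theorem~\ref{thm:fast}}\label{sec:proof}

\subsection{A Deviation Bound}

\begin{Lemma}\label{lem:dev}
Let $\mathcal G$ consist of the $\{0,1,*\}$-valued classifiers obtained by applying one of at most two fixed pointwise rules to $m$ members of $\F$. Let $\alpha^2=C_0(md\log\frac nd+\log\frac1\delta)/n$, with $C_0$ a large absolute constant. With probability at least $1-\delta$, for all $g\in\mathcal G$, $f\in\F$ and $\Gamma\ge1$,
\[
P\rho_\Gamma(g,f)\le P_n\rho_\Gamma(g,f)+\Gamma\alpha\sqrt{P_nU}+\alpha\sqrt{P_nV}+\Gamma\alpha^2.
\]
\end{Lemma}

\begin{proof}
We use the relative deviation inequalities of Vapnik and Chervonenkis \cite[Theorem 5.1]{BBL}. For a family of sets with growth function $S$, and $\alpha^2\ge\frac4n\ln\frac{8S(2n)}\delta$, they state that with probability at least $1-\delta$ every set $A$ of the family satisfies
\[
PA-P_nA\le\alpha\sqrt{PA},\qquad P_nA-PA\le\alpha\sqrt{P_nA}.
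\]
Apply this to the sets $\{U>y\}$ and $\{V>y\}$ with $y\in[0,1)$. Each pair $(g,f)$ gives at most four such sets. Hence $S(2n)\le8S_\F(2n)^{m+1}$, and Sauer's lemma shows that our $\alpha$ is admissible. Integrating over $y$ and using Jensen's inequality gives
\[
PU-P_nU\le\alpha\sqrt{PU},\qquad P_nV-PV\le\alpha\sqrt{P_nV}.
\]
The first inequality implies $PU\le P_nU+\alpha\sqrt{P_nU}+\alpha^2$, and the lemma follows.
\end{proof}

\subsection{The Elected Committee Dominates the Class}

\begin{Lemma}\label{lem:dom}
On every sample, the output of Algorithm~\ref{alg:committee} satisfies $P_n\rho_{\Gamma_K}(\widehat g,f)\le0$ for all $f\in\F$.
\end{Lemma}

\begin{proof}
By \eqref{eq:ids} we have $\Gamma_K=\gamma\sigma/t$ and $2\le k\le\sigma\le t<\gamma+1$. Therefore, on any example, $t\rho_{\Gamma_K}(\widehat g,f)$ is at most the corresponding entry of the table
\begin{equation}\label{eq:table}
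\begin{array}{c|ccc}
 &\widehat g\text{ right}&\widehat g=*&\widehat g\text{ wrong}\\ \hline
f\text{ right}&0&1&\gamma\sigma\\
f\text{ wrong}&-\sigma&-\gamma&0
\end{array}
\end{equation}
Modify the elected committee at random as follows. Discard its reserve, if it has one. Replace a uniformly chosen regular member by $f$. With probability $\beta$, keep the replaced member as the new reserve. Let $\Phi'$ be the charge of the new committee. We claim that on every example $\Phi-\E\Phi'$ is at least the entry of \eqref{eq:table}.

Suppose that $j$ regular members are wrong before the move. An indicator in $\Phi'$ can be nonzero only after a step from $j=1$ to $0$, or from $j=k-1$ to $k$. Given the first step, the mean of $\phi(j)-\Phi'$ is $\sigma-\beta=k$. Given the second, it is $-\gamma\sigma+\gamma\beta=-\gamma k$.

If $f$ is right, $j$ decreases by one with probability $j/k$ and otherwise stays the same. If $f$ is wrong, $j$ increases by one with probability $(k-j)/k$ and otherwise stays the same. Hence $\phi(j)-\E\Phi'$ takes the values
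\[
\begin{array}{c|cccc}
 &j=0&1\le j\le k-2&j=k-1&j=k\\ \hline
f\text{ right}&0&1&1&\gamma\sigma\\
f\text{ wrong}&-\sigma&-\frac{k-j}{j+1}&-\gamma&0
\end{array}
\]
For $j\ge1$ we have $\frac{k-j}{j+1}\le k-1\le\gamma$. This proves the claim whenever $\Phi=\phi(j)$.

In the two remaining cases the reserve opposes unanimous regular members, so $\widehat g=*$.
\begin{itemize}
\item If $j=0$ and the reserve is wrong, then $\Phi=\phi(0)+1$. The two values of $\Phi-\E\Phi'$ are $1$ and $1-\sigma\ge-\gamma$.
\item If $j=k$ and the reserve is right, then $\Phi=\phi(k)-\gamma$. The two values are $\gamma(\sigma-1)\ge1$ and $-\gamma$.
\end{itemize}
The claim is proved. Averaging over the sample gives $tP_n\rho_{\Gamma_K}(\widehat g,f)\le P_n\Phi-\E P_n\Phi'$. The right side is nonpositive because the elected committee is a minimizer.
\end{proof}

\subsection{From Domination to Fast Rates}
The committee has at most $\lceil\sigma\rceil\le K$ members, so Lemma~\ref{lem:dev} applies with $m=K$. For $\Gamma<\Gamma_K$ take $\lambda=(\Gamma_K-\Gamma)/(\Gamma_K+\Gamma)$. Then $\Gamma(1+\lambda)=\Gamma_K(1-\lambda)$ and $\lambda\ge\frac12(1-\Gamma/\Gamma_K)$. The inequality $\alpha\sqrt z\le\lambda z+\alpha^2/(4\lambda)$ and Lemma~\ref{lem:dom} give, for all $f\in\F$,
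\begin{align*}
P\rho_\Gamma(\widehat g,f)&\le\Gamma(1+\lambda)P_nU-(1-\lambda)P_nV+\frac{2\Gamma\alpha^2}\lambda\\
&=(1-\lambda)P_n\rho_{\Gamma_K}(\widehat g,f)+\frac{2\Gamma\alpha^2}\lambda\le\frac{2\Gamma\alpha^2}\lambda.
\end{align*}
For $\Gamma\le\Gamma_K$ the two lemmas also give $P\rho_\Gamma(\widehat g,f)\le2\Gamma\alpha+\Gamma\alpha^2$. The theorem now follows from \eqref{eq:transfer} and $\Ex_Q\le1$. \qed

\section{Remaining Proofs}\label{sec:rest}

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{sec:types}
In all lower bounds we take $dQ/dP=\omega/P\omega$ for a weight $\omega$ with values in $[1,\Gamma]$. We call $P[\omega(\ell_g-\ell_f)]$ the \emph{weighted excess} of $g$ over $f$. If its expectation is at least $z>0$ for some $f\in\F$, then $\E\Ex_Q(\widehat g)\ge z/\Gamma$.

Given $\xi>0$, we use two types of points. Here $\eta=P(Y=1\mid x)$, and costs are weighted and measured per unit of $P$-mass.
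\begin{itemize}
\item A \emph{null} point has $\omega(x,0)=\Gamma$, $\omega(x,1)=1$ and $c\Gamma(1-\eta)-(1-c)\eta\ge\xi$. The left side is the extra cost of $*$ over $0$. The extra cost of $1$ is $\Gamma(1-\eta)-\eta\ge\xi/c$. So every nonzero output costs at least $\xi$ more than $0$.
\item An \emph{active} point has $\omega(x,0)=1$, $\omega(x,1)=\Gamma$ and $\Gamma\eta-(1-\eta)\ge\xi$. The output $0$ costs at least $\xi$ more than $1$. The extra cost of $*$ over $1$ is $c\Gamma\eta-(1-c)(1-\eta)\ge-2p$.
\end{itemize}
Suppose that the output is nonzero with probability $a_0$ at a null point and $a_1$ at an active point. Its expected extra costs are then at least
\begin{equation}\label{eq:costs}
\xi a_0\qquad\text{and}\qquad\xi-(\xi+2p)a_1.
\end{equation}

(a) Put all the mass on a point where $\F$ takes both values, and let $\eta=1/(1+\gamma)$. Then
\[
c\Gamma(1-\eta)-(1-c)\eta=\frac{\Gamma-\gamma}{t(1+\gamma)}=\xi,\qquad\Gamma\eta-(1-\eta)=t\xi.
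\]
The point can thus be made null or active without changing $P$, and so $a_0=a_1$. The larger of the two quantities in \eqref{eq:costs} is then at least $\xi^2/(2\xi+2p)$.

(b) Let $\F$ consist of the indicators of the singletons of $\{1,\dots,M\}$. Let $X$ be uniform and $Y=1$. Every unanimity classifier of at most $K$ members satisfies
\[
\sum_x(1-\ell_g(x,1))\le\max\{1,K(1-c)\}=K(1-c).
\]
Give weight $\Gamma$ to a uniformly random point $i$, and weight one to the others. This does not affect the sample. On average over $i$, the weighted excess over the indicator of $i$ is at least
\[
\frac1M\Big(\Gamma-K(1-c)\Big(1+\frac{\Gamma-1}M\Big)\Big),
\]
which is positive for large $M$ and does not depend on $n$. \qed

\subsection{Upper Bounds in Theorems~\ref{thm:window} and~\ref{thm:star}}
Here and in the next subsection, $C$ and $\kappa$ denote large and small positive constants depending only on $p_0$. The numbers $\gamma$, $\Gamma$, $m$ and $1/c$ are at most $C$, and $|\gamma-\Gamma|\le Cp$.

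\begin{Lemma}\label{lem:slack}
Let $f,f_1,\dots,f_m$ be independent draws from a distribution $\mu$ on $\F_n$. Let $g$ be the unanimity classifier of $f_1,\dots,f_m$ with probability $t/m$, and their lenient classifier otherwise. Put $w(x)=\mu(f(x)=0)\,\mu(f(x)=1)$. Then, on every example,
\[
\E\rho_\gamma(g,f)\le-\kappa p\,w^2,\qquad\E U\ge\frac c2\,w,\qquad\E(U+V)\le2m\,w.
\]
\end{Lemma}

\begin{proof}
Let $u$ be the probability that one draw is wrong and let $v=1-u$, so that $w=uv$. Let $e_j$ be the expected loss of $g$ when $j$ members are wrong. By \eqref{eq:ids},
\[
e_0=0,\quad e_1=\frac1{\gamma m},\quad e_2=\dots=e_{m-2}=c,\quad e_{m-1}=1-\frac\gamma m,\quad e_m=1.
\]
We have $U=\ell_g(1-\ell_f)$ and $V=(1-\ell_g)\ell_f$. Since $e_j\ge tc/m\ge c/2$ for $j\ge1$, we get $\E U\ge cuv/2$. Also, $U+V\le1$, and $U+V=0$ unless some $f_i$ disagrees with $f$. This gives the third inequality.

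For the first inequality, collecting the terms with $j$ wrong draws among all $m+1$ gives
\begin{gather*}
\E\rho_\gamma(g,f)=\frac1{m+1}\sum_{j=1}^m\binom{m+1}ju^jv^{m+1-j}\,b_j,\\
b_j=\gamma(m+1-j)e_j-j(1-e_{j-1}).
\end{gather*}
Here $b_1=b_m=0$. Since $4\le m\le2t\le2\gamma+2$,
\begin{gather*}
b_2=\frac{m-1}t-2+\frac2{\gamma m}\le-\frac1t+\frac1{2\gamma}=-\frac p\gamma,\\
b_j=\frac{m+1-j-j\gamma}t\le-\frac\gamma t\qquad(3\le j\le m-2).
\end{gather*}
It remains to bound $b_{m-1}=\gamma(2-\frac{2\gamma}m-\frac{m-1}t)$. If $\gamma<2$, then $m=4$, and $4(\gamma-1)\le\gamma^2+1$ gives
\[
b_{m-1}=-\frac{\gamma(\gamma-1)}2\Big(1-\frac{3(\gamma-1)}{\gamma^2+1}\Big)\le-\frac{\gamma-1}8\le-\frac p4.
\]
If $\gamma\ge2$, write $m=2t-\vartheta$ with $\vartheta\in[0,1)$. Then
\[
b_{m-1}=-\frac\gamma t\Big(\gamma\Big(1+\frac\vartheta m\Big)-1-\vartheta\Big)\le-\frac\gamma t\Big(1-\vartheta+\frac{2\vartheta}m\Big)\le-\frac{2\gamma}{tm}.
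\]
So $b_j\le-\kappa p$ for all $2\le j\le m-1$. This range of $j$ has binomial probability at least $u^2v^2$, which finishes the proof.
\end{proof}

Let $\mathsf v$ be the value of the finite game in Algorithm~\ref{alg:game}. On the event of Lemma~\ref{lem:dev}, we have $\E_{g\sim\widehat\nu}P\rho_\Gamma(g,f)\le\mathsf v+\Gamma\alpha^2$ for all $f\in\F$. The complementary event has probability at most $d/n$, and $\alpha^2$ has order $dL/n$. By \eqref{eq:transfer},
\begin{equation}\label{eq:value}
\E\Ex_Q(\widehat g)\le\E\,\mathsf v_++CdL/n.
\end{equation}
By the minimax theorem, $\mathsf v\le\max_\mu\E H(g,f)$, where $g$ and $f$ are drawn as in Lemma~\ref{lem:slack}. Fix the sample and $\mu$.

\paragraph{General classes.}
Put $W=P_nw$. Since $\rho_\Gamma=\rho_\gamma+(\Gamma-\gamma)U$, Lemma~\ref{lem:slack} and Jensen's inequality give
\[
\E H\le-\kappa pW^2+C(\Gamma-\gamma)_+W-\kappa(\gamma-\Gamma)_+W+C\alpha\sqrt W.
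\]
The second term and half of the first sum to at most $C(\Gamma-\gamma)_+^2/p$. The last term and the other half of the first sum to at most $C\alpha^{4/3}p^{-1/3}$. Alternatively, if $\Gamma<\gamma$, the last two terms sum to at most $C\alpha^2/(\gamma-\Gamma)$. Taking the better alternative gives $\mathsf v\lesssim\psi(\alpha^2)\lesssim\psi(dL/n)$. As $dL/n\lesssim\psi(dL/n)$, inequality \eqref{eq:value} proves the upper bounds in Theorem~\ref{thm:window} and Theorem~\ref{thm:star}(b).

\paragraph{Finite star number.}
Let $\Gamma=\gamma$. Let $h$ be the pointwise majority vote of $\mu$, and put $A_f=\{x:f(x)\ne h(x)\}$. Then $\mu(f:x\in A_f)\le2w(x)$. For $1\le j\le J=\lfloor\log_2n\rfloor+1$ define
\[
\F^j=\{f\in\F_n:2^{-j}<P_nA_f\le2^{1-j}\},\qquad\pi_j(x)=\mu(f\in\F^j:x\in A_f).
\]
The function $\pi_j$ vanishes outside $\bigcup_{f\in\F^j}A_f$. If this union is nonempty, take a minimal subfamily $A_{f_1},\dots,A_{f_s}$ that covers it. Each $A_{f_i}$ contains a point $x_i$ that lies in none of the others. The points $x_2,\dots,x_s$ form a star with center $f_1$, so $s\le\st+1$. The union therefore has empirical mass at most $(\st+1)2^{1-j}$. Since $P_n\pi_j\ge2^{-j}\mu(\F^j)$, the Cauchy--Schwarz inequality gives
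\[
2^{1-j}\mu(\F^j)^2\le4(\st+1)P_n\pi_j^2.
\]
Moreover, $\sum_j\pi_j^2\le(\sum_j\pi_j)^2\le4w^2$. A second use of Cauchy--Schwarz yields
\[
\E_{f\sim\mu}\sqrt{P_nA_f}\le\sum_{j=1}^J2^{(1-j)/2}\mu(\F^j)\le4\sqrt{J(\st+1)P_nw^2}.
\]
The losses $\ell_g$ and $\ell_f$ coincide wherever all $m+1$ draws agree with $h$. Hence $\E\sqrt{P_n|\ell_g-\ell_f|}\le(m+1)\E\sqrt{P_nA_f}$, and Lemma~\ref{lem:slack} gives
\[
\E H\le-\kappa p\,P_nw^2+C\alpha\sqrt{J\st\,P_nw^2}\lesssim\frac{\st J\alpha^2}p.
\]
With \eqref{eq:value}, this proves the upper bound in Theorem~\ref{thm:star}(a). \qed

\subsection{Lower Bounds in Theorems~\ref{thm:window} and~\ref{thm:star}}
Choose a constant $\kappa_0>0$ such that $\kappa_0(|\gamma-\Gamma|+p)\le cp$. Consider any $\xi>0$ with $\kappa_0|\gamma-\Gamma|\le\xi\le cp$. Give null and active points the label probabilities
\[
\eta_0=\frac{c\Gamma-\xi}{c\Gamma+1-c},\qquad\eta_1=\frac{1+\xi}{1+\Gamma}.
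\]
They satisfy the conditions of Section~\ref{sec:types} with equality. Both lie in $[\kappa,1-\kappa]$, and
\[
|\eta_1-\eta_0|\le\frac{|\gamma^2-\Gamma^2|}{(1+\Gamma)(\Gamma+\gamma^2)}+2\xi\lesssim\xi.
\]
Put $N=\lceil48p/\xi\rceil\le49p/\xi$ and $r=\log_2N$. Then $r\ge2$ and $r\xi\lesssim1$.

By \eqref{eq:costs}, abstaining with probability of order $\xi/p$ can cancel the loss at an active point. We therefore need a change of measure that remains accurate for rare events.

\begin{Lemma}\label{lem:change}
Let $P$ and $P'$ have the same marginal. Suppose that their label probabilities differ only on a set of mass at most $q$, where they take values in $\{\eta_0,\eta_1\}$. If $nqr\xi^2$ is at most a small enough constant, then every event $E$ determined by the sample and the learner's coins satisfies
\[
\Pr\nolimits_P(E)\le4\Pr\nolimits_{P'}(E)+4/N.
\]
\end{Lemma}

\begin{proof}
Write $dP/dP'=1+\zeta$. Then $P'\zeta=0$, $|\zeta|\lesssim\xi$ and $P'(\zeta\ne0)\le q$. Taylor's formula gives $(1+\zeta)^r\le1+r\zeta+r^2\zeta^2e^{r|\zeta|}$, and so $P'(1+\zeta)^r\le1+Cqr^2\xi^2$. The likelihood ratio of the sample thus has $L_r$ norm at most $\exp(Cnqr\xi^2)\le2$. By H\"older's inequality, $\Pr_P(E)\le2\Pr_{P'}(E)^{1-1/r}$. Finally, $z^{1-1/r}\le2\max\{z,1/N\}$ for $z\ge0$, because $N^{1/r}=2$.
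\end{proof}

\paragraph{Theorem~\ref{thm:window}.}
Put $\tau=d/(nL)\le p^2$ and choose
\[
\xi=\kappa_0\big(|\gamma-\Gamma|+(p\tau)^{1/3}\big),\qquad q=\frac{\kappa_1\tau}{d\xi^2}.
\]
This $\xi$ is admissible, and $r\lesssim\log(1/\tau)\lesssim L$. We have $nqr\xi^2=\kappa_1r/L$ and $dNq\le49\kappa_1/\kappa_0^3$. Take the constant $\kappa_1$ so small that $dNq\le1$ and Lemma~\ref{lem:change} applies with mass $2q$.

Take $d$ blocks of $N$ points, each point of mass $q$. Put the remaining mass on one more point with label zero and weight one. In each block, independently, make one uniformly chosen point active and the others null. The indicator of the active points belongs to $\F_d$, and we compare the learner with it.

Let $a_1$ and $a_0$ be the probabilities of a nonzero output at a uniformly chosen active and null point, averaged over this prior. Moving the active point of one block to another point of that block changes the label probabilities on mass at most $2q$. Apply Lemma~\ref{lem:change} to the event that the output at the old active point is nonzero. Now average over the configuration, the block and the new position. After the move, the configuration is still uniform, and the old active point is a uniform null point. Therefore $a_1\le4a_0+4/N$.

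By \eqref{eq:costs} and $\xi\le p$, the average weighted excess is at least
\begin{align*}
dq\big(\xi-3pa_1+(N-1)\xi a_0\big)&\ge dq\Big(\xi-\frac{12p}N+\big((N-1)\xi-12p\big)a_0\Big)\\
&\ge\frac{dq\xi}2\gtrsim\frac\tau{|\gamma-\Gamma|+(p\tau)^{1/3}}.
\end{align*}
This has order $\psi(\tau)$ if $\Gamma-\gamma\le(p\tau)^{1/3}$. Otherwise $\psi(\tau)\le2(\Gamma-\gamma)^2/p$, and the bound follows from Theorem~\ref{thm:sharp}(a).

\paragraph{Theorem~\ref{thm:star}.}
For (b), use the same construction with one block and $\tau=1/(n\log n)$. It fits on a star of $N+1$ points, relabeled so that its center is zero.

For (a) and (c), put all the mass on a point where $\F$ takes both values, and make this point either null or active. Let $a_0$ and $a_1$ be the corresponding probabilities of a nonzero output.

For (a), take $\xi=\kappa/\sqrt{n\log n}$. If $\kappa$ is small, this $\xi$ is admissible and Lemma~\ref{lem:change} applies with $q=1$. If $a_0\ge1/N$, the null case has expected weighted excess at least $\xi/N\gtrsim\xi^2/p$. Otherwise $a_1\le8/N$, and the active case has expected weighted excess at least $\xi-24p/N\ge\xi/2\gtrsim\xi^2/p$.

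For (c), take $\xi=\kappa/\sqrt n$. The two laws of the sample have Kullback--Leibler divergence at most $Cn\xi^2$. For small $\kappa$, Pinsker's inequality gives $a_1-a_0\le\frac12$. Hence $a_0\ge\frac14$ or $1-a_1\ge\frac14$. In the corresponding case, $\Ex_Q(\widehat g)\ge\xi/\gamma$ with probability at least $\frac14$. \qed

\subsection{Proof of Theorem~\ref{thm:cov}}
(a) Fix $n$. Take two members of $\F$ that disagree on $M$ points, and relabel so that they equal $0$ and $1$ there. Let $X$ be uniform on these points. Draw their labels $y_x$ once and independently, with mean $\eta=1/(1+\gamma)$. Use either the null weights at all points or the active weights at all points. In both cases $\omega(x,y_x)$ is a function of $x$, so $Q$ is a covariate shift.

A fresh $X$ lies outside the sample with probability at least $1-n/M$. Given this event, its label has mean $\eta$ and is independent of $\widehat g(X)$. The two expected weighted excesses are thus bounded below as in \eqref{eq:costs}, with $a_0=a_1$, up to $o(1)$ as $M\to\infty$. Each normalizer $P\omega$ is an average of $M$ independent variables in $[1,\Gamma]$, so replacing it by its mean costs another $o(1)$. The proof of Theorem~\ref{thm:sharp}(a) now gives its bound, less $o(1)$, on average over the labelings, and hence for one of them. Let $M\to\infty$.

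(b) Relabel so that $0\in\F$. Every $f\in\F$ then takes the value one at most $D$ times. Put $\Lambda=\ln(4n/\delta)$ and $\eta_x=P(Y=1\mid x)$. For a point seen $N_x\ge1$ times, let $\widehat\eta_x$ be its average label and let $r_x=\sqrt{\Lambda/N_x}$. Define
\[
\widehat g(x)=\begin{cases}1,&\widehat\eta_x-r_x\ge\frac12,\\ *,&c\le\widehat\eta_x-r_x<\frac12,\\ 0,&\text{otherwise, or if $x$ was not seen.}\end{cases}
\]
With probability at least $1-\delta$, two facts hold together. First, $|\widehat\eta_x-\eta_x|\le r_x$ at every seen point, by Hoeffding's inequality given the instances. Second, $N_x\ge nP(x)/2$ whenever $P(x)\ge8\Lambda/n$, by Chernoff's inequality. Each union bound is over at most $n$ points.

On this event, the conditional risk of $\widehat g$ is nowhere larger than that of the output $0$. At a seen point, it exceeds that of the output $1$ by at most
\[
\max\{0,\ 2r_x-p,\ 4r_x-2p\}\le\frac{2r_x^2}p=\frac{2\Lambda}{pN_x}.
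\]
At any point it does so by at most one. After multiplication by $P(x)$, this difference is therefore at most $\max\{4\Lambda/(np),8\Lambda/n\}=4\Lambda/(np)$. Under $Q$ the conditional risks are unchanged and $Q(x)\le\Gamma P(x)$. Summing over the points where $f=1$ completes the proof. \qed

\section{Related Work}\label{sec:related}

\paragraph{Fast rates through abstention.}
The closest work is \cite{BZ}, from which we take the benchmark and the idea of abstaining on a disagreement set. Neu and Zhivotovskiy \cite{NZ} gave an online version with randomized abstention. Puchkin and Zhivotovskiy \cite{PZ} simplified the pairwise algorithm and exploited its negative excess risk, a phenomenon that goes back to Audibert \cite{Aud}. In these papers the learner is evaluated on the source of its own data. For $K=2$, the raised abstention cost in Algorithm~\ref{alg:committee} resembles the modified objective of $Q$-aggregation \cite{LR}.

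\paragraph{Abstention under distribution shift.}
Goldwasser, Kalai, Kalai and Montasser \cite{GKKM} use unlabeled test examples to abstain under arbitrary covariate shift; see also \cite{GSSV}. Kalai and Kanade \cite{KK} obtain optimal guarantees for Chow's loss in that setting, with realizable labels. There, abstention protects against regions that the training data miss, and it is unnecessary when the density ratio is bounded. Our results show that in the agnostic case a bounded ratio already calls for abstention.

\paragraph{Biased samples.}
The sampling model is that of Aronow and Lee \cite{AL}. Under related models, Sahoo, Lei and Wager \cite{SLW} minimize the worst-case risk, Kallus and Zhou \cite{KZ} the worst-case regret to a baseline, and Agarwal and Zhang \cite{AZ} the worst-case regret to the class. Ghoummaid and Shalit \cite{GS} combine a sensitivity model with deferral to an expert. Our question is when the worst-case regret to the class is zero. Multicalibration gives another way to transfer pointwise decision rules to comparisons with a class \cite{GKRSW}, and it also handles shifts from a prescribed family \cite{KKGKR}. We use committees instead, because their bounded size is what gives the fast rate.

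\paragraph{Sources of the techniques.}
Harmonic potentials and averaging over swaps come from proportional approval voting \cite{ABC} and non-oblivious local search \cite{FW}. The covering step for finite star number adapts the bound of Hanneke and Yang \cite{HY} on the disagreement coefficient. In passive learning without bias, the star number is known to affect logarithmic factors \cite{Han}; in Theorem~\ref{thm:star} it determines the exponent. Simulating label noise by many deterministically labeled points, as in Theorem~\ref{thm:cov}(a), is an idea from \cite{Kaa,BU}.

\paragraph{What remains open.}
The thresholds and committee sizes are exact, but Theorems~\ref{thm:window} and~\ref{thm:star} leave logarithmic gaps. We have not optimized the dependence on $p$ as $p\to\frac12$, and we make no claim of computational efficiency.

\end{document}
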